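# Matching Regret Bounds for Online KL-Regularized Reinforcement Learning without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2025) proved that online KL-regularized reinforcement learning has logarithmic regret when the value class contains $Q^*$, has small eluder dimension, and is Bellman complete. We determine how much of this guarantee survives without completeness. Let $d$ be the eluder dimension, $N$ the class size, $H$ the horizon, $\eta$ the regularization parameter and $T$ the number of episodes. We construct MDPs on which every learner has regret at least $\eta(cd)^{(H+1)/2}\log N$, up to one logarithmic factor. We also give an algorithm whose regret is at most $\eta(Cd)^{(H+1)/2}\log N+\eta H^3d\log N\log T$, up to logarithmic factors. Logarithmic regret therefore survives, and the price of dropping completeness is an additive term that grows by a factor $\Theta(\sqrt d)$ with each step of the horizon. Under weak regularization, both bounds become $\Theta(d)^{H/2}\sqrt{T\log N}$.

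## 1. Introduction

This paper concerns online learning in Markov decision processes (MDPs) whose objective penalizes the KL divergence from a reference policy. This is the standard objective for post-training language models (Ouyang et al., 2022). Its early analyses gave the same rates as unregularized learning (Xiong et al., 2024; Xie et al., 2024). Zhao et al. (2025) then showed that optimism yields regret logarithmic in $T$.

Their MDP theorem assumes Bellman completeness: the class must contain the backup of each of its members. Unlike realizability, this property can be destroyed by enlarging the class. Without regularization, dropping it leads to exponential lower bounds (Weisz et al., 2021; Wang et al., 2021). With regularization, the suboptimality of a policy is quadratic in small value errors, so one may hope that errors shrink as they propagate backward. We ask:

> *Does logarithmic regret require Bellman completeness, and if not, what does its absence cost?*

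Our contributions are as follows.

- We prove a lower bound of order $\eta(cd)^{(H+1)/2}\log N$, which holds even when the transitions are known. The guarantee of Zhao et al. (2025) thus fails without completeness already at $H=2$. The construction loses only an absolute constant per step.
- We match this bound under realizability alone. The exponential term is additive, and the coefficient of $\log T$ stays polynomial in $H$. No bonus function class is needed.
- The algorithm regresses on Monte Carlo returns, whose bias is unobserved. We introduce a randomized gate that decides which returns to keep. It limits the amplification of bias to $O(\sqrt d)$ per step.

## 2. Related Work

**Table 1.** The first and last two rows concern online KL-regularized regret. The others concern unregularized sample complexity with linear features. Some logarithmic factors are omitted.

| Result | Completeness | Bound |
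|---|---|---|
| Zhao et al. (2025) | required | $O(\eta H^3d\log N)$, with $N$ also counting bonuses |
| Weisz et al. (2021), generative model | no | $\min\{e^{\Omega(d)},\Omega(2^H)\}$ and $O(H^5d^{H+1}/\epsilon^2)$ |
| Wang et al. (2021), online | no | $2^{\Omega(\min\{d,H\})}$ |
| **Theorem 4.1** | no | $\Omega(\eta(cd)^{(H+1)/2}\log N)$ |
| **Theorem 5.1** | no | $O(\eta(Cd)^{(H+1)/2}\log N+\eta H^3d\log N\log T)$ |

**KL-regularized RL.** Ji et al. (2026) give nearly matching bounds for multi-armed bandits. Wang et al. (2026) obtain $\widetilde O(\eta e^{2\eta}\log N)$ regret for contextual bandits without any eluder dimension. Hong et al. (2026) allow misspecified classes. Foster et al. (2025) treat a linear regularized $Q^*$ when the learner can reset to visited states. We know of no earlier matching bounds for online KL-regularized MDPs under realizability and eluder dimension alone.

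**RL under realizability.** Our lower bound builds on two known ways of hiding information at the last step. Weisz et al. (2021) shrink the values from step to step, and Wang et al. (2021) shrink the probability of continuing. The factor $\sqrt d$ is familiar from misspecified linear models (Du et al., 2020; Lattimore et al., 2020). Regression on rollouts whose later steps are checked for accuracy appears in Du et al. (2019).

**Tools.** We separate data by confidence width, as in Auer (2002). Our gate is an instance of defensive forecasting (Vovk et al., 2005), and its guarantee is a form of online multicalibration (Gupta et al., 2022). The weights follow the update of Cesa-Bianchi et al. (2007).

**Notation.** We write $z=(s,a)$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants.

## 3. Background

### 3.1 KL-Regularized Reinforcement Learning

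Consider an episodic MDP with finite state and action spaces, horizon $H$, a random initial state, and random rewards $r_h\in[-1,1]$. Given a reference policy $\pi_{\rm ref}$ and $\eta\ge1$, the objective is

$$J(\pi)=\mathbb E^\pi\sum_{h=1}^H\Big[r_h-\frac1\eta\log\frac{\pi_h(a_h|s_h)}{\pi_{{\rm ref},h}(a_h|s_h)}\Big].$$

Let $V_h^\pi(s)$ be the corresponding value from step $h$. For a function $f_h$ of $(s,a)$, put

$$V_h^f(s)=\eta^{-1}\log\mathbb E_{a\sim\pi_{{\rm ref},h}}e^{\eta f_h(s,a)},\qquad V^f_{H+1}=0.$$

The *Gibbs policy* of $f$ is $\pi_{{\rm ref},h}\,e^{\eta(f_h-V_h^f)}$. The optimal values satisfy $Q_h^*(z)=\mathbb E[r_h+V^*_{h+1}(s_{h+1})\mid z]$ with $V^*=V^{Q^*}$, and $\pi^*$ is the Gibbs policy of $Q^*$.

In episode $t$ the learner chooses a Markov policy $\pi^t$, possibly at random. Its regret is $\mathrm{Regret}(T)=\sum_{t\le T}[J(\pi^*)-J(\pi^t)]$.

### 3.2 Function Approximation

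The learner is given classes $\mathcal F_1,\dots,\mathcal F_H$, each containing at most $N$ functions with values in $[0,1]$.

**Assumption 3.1 (Realizability).** $Q_h^*\in\mathcal F_h$ for every $h$.

**Definition 3.2 (Russo and Van Roy, 2013).** The eluder dimension $\dim_E(\mathcal F_h,\epsilon)$ is the largest $n$ for which there are $\epsilon'\ge\epsilon$, points $z_1,\dots,z_n$ and differences $g_1,\dots,g_n\in\mathcal F_h-\mathcal F_h$ with

$$\sum_{u<t}g_t(z_u)^2\le\epsilon'^2<g_t(z_t)^2\qquad\text{for all }t\le n.$$

Zhao et al. (2025) use a variant that is bounded by this quantity up to logarithmic factors (Zhao et al., 2023).

**Lemma 3.3.** Write $\mathrm{KL}_h(s)=\mathrm{KL}(\pi_h(\cdot|s)\,\|\,\pi_h^*(\cdot|s))$.

(a) For every $\pi$, $\;V_h^*(s)-V_h^\pi(s)=\eta^{-1}\mathbb E^\pi[\sum_{j\ge h}\mathrm{KL}_j(s_j)\mid s_h=s]$.

(b) If $\pi$ is the Gibbs policy of $Q^*+g$ with $g\ge0$, then $\eta^{-1}\mathrm{KL}_h(s)\le\mathbb E_{a\sim\pi_h}\min\{g_h,\eta g_h^2\}$.

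Part (b) is the optimism inequality of Zhao et al. (2025, Lemma A.1), combined with the usual linear bound. Appendix C contains a proof.

## 4. The Lower Bound

### 4.1 The Proposed Construction and Result

**Theorem 4.1.** Let $\Lambda=\log\big(2H\min\{T,\lceil\eta^2d^{H+2}\rceil\}\big)$. Suppose that, for a sufficiently large absolute constant $C$,

$$\eta\ge C\Lambda,\qquad C\Lambda\le\log N\le\min\{T,d/C\},\qquad CH\Lambda\log d\le d.$$

Then there are classes $\mathcal F_h$ of size at most $N$, with $\dim_E(\mathcal F_h,\epsilon)\le d$ for all $\epsilon>0$, and a family of MDPs that satisfy Assumption 3.1 and share known transitions. Every learner suffers, on one of these MDPs,

$$\mathbb E\,\mathrm{Regret}(T)\ge c\min\Big\{T,\ \Big(\frac d{100}\Big)^{H/2}\sqrt{T\log N},\ \frac{\eta\log N}{\Lambda}\Big(\frac d{100}\Big)^{(H+1)/2}\Big\}.$$

**Remark 4.2.** For a large constant $C'$, the conditions hold whenever $T\ge d$, $H\le\sqrt d/(C'\log d)$, $C'H\log d\le\eta\le d^H$ and $C'H\log d\le\log N\le d/C'$. At $H=1$, the theorem shows that the product $\eta d\log N$ in the bandit bound of Zhao et al. (2025) is tight up to logarithmic factors.

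**The construction.** Let $\gamma=10/\sqrt d$. Appendix A fixes a prime $K$, an integer $k$, a probability $p$, and scales $1/16\ge\Delta_1\ge\dots\ge\Delta_H$ with

$$p\,\Delta_{h+1}=\gamma\Delta_h.\tag{1}$$

The actions are the elements of $\mathbb F_K$, and $\pi_{\rm ref}$ is uniform. The states at step $h$ are an absorbing state $\perp$ and the sequences $s=(x,a_1,\dots,a_{h-1})\in\mathbb F_K^h$. The initial state $x$ is uniform on $\mathbb F_K$. From $s\ne\perp$, action $a$ leads to the extended sequence $sa$ with probability $p$, and otherwise to $\perp$.

The hypotheses are the $K^k$ polynomials $i$ over $\mathbb F_K$ of degree less than $k$. Fix a bit $\xi_{i,u}\in\{0,1\}$ for every $i$ and every sequence $u$ of length at most $H+1$. Call $i(x+h)$ the *special action* at step $h$. Define $f_h^i(\perp,\cdot)=0$ and

$$f_h^i(s,a)=\begin{cases}(2+\xi_{i,s})\Delta_h,&a=i(x+h),\\ \gamma\Delta_h\,\xi_{i,sa},&\text{otherwise.}\end{cases}$$

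Let $\mathcal F_h=\{f_h^i\}_i$. In the MDP $M_i$, rewards take the values $\pm1$ and have mean

$$R_h^i(s,a)=f_h^i(s,a)-\mathbb E\big[V_{h+1}^{f^i}(s_{h+1})\mid s,a\big].$$

By backward induction, $Q^*=f^i$ in $M_i$.

### 4.2 Proof Outline of Theorem 4.1

**Review of Previous Constructions.** Weisz et al. (2021) and Wang et al. (2021) use nearly orthogonal feature vectors. The coherence of such vectors grows with their number, which costs more than a constant per step. Their constructions also rely on a hard maximum over actions. Under regularization, a special action determines the value only if its advantage exceeds $\eta^{-1}\log K$.

**Our Analysis.** The full proof is in Appendix A.

*Part I: Small eluder dimension.* The special actions alone would give a very large eluder dimension. The random background $\gamma\Delta_h\xi$ removes this problem, because about $\gamma^{-2}$ points separate most pairs of functions by as much as one special action does.

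*Part II: Hiding the background.* The value of the next state $sa$ is nearly a constant plus $\Delta_{h+1}\xi_{i,sa}$. By (1), this accounts for the entire background at step $h$. Ordinary actions therefore reveal almost nothing before step $H$.

*Part III: Counting information.* The last step reveals $O(\gamma^{H+1}\Delta_1\Delta_H)$ nats per episode. Each episode costs about $\Delta_1$ until the learner has collected order $\log N$ nats. The regret is thus of order $\gamma^{-(H+1)}\log N/\Delta_H$, and $\Delta_H$ can be as small as $2\eta^{-1}\log K$.

## 5. A Matching Upper Bound

### 5.1 The Proposed Algorithm and Result

Let $d\ge1$ be a known upper bound on $\max_h\dim_E(\mathcal F_h,1/(4T))$. Set

$$\mathcal G=\{2^{-j}:2\le j\le\log_2(4T)\},\quad L=\log\frac{4HN^2|\mathcal G|}{\delta},\quad\beta=25H^2L,\quad\tau_\sigma=\frac{\sigma}{48\sqrt d}.$$

**Algorithm 1 (Gated KL-UCB).** Start with $\mathcal C_h=\mathcal F_h$. For each $h$ and $\sigma\in\mathcal G$, create an empty dataset $\mathcal D_{h,\sigma}$ and a *gate* with weights $W_0=1$ and $W_{f,f'}=N^{-2}$ for $f,f'\in\mathcal F_h$. In each episode:

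1. Let $\bar Q_h=\max_{f\in\mathcal C_h}f$ and $w_h=\bar Q_h-\min_{f\in\mathcal C_h}f$, pointwise. Run the Gibbs policy $\pi$ of $\bar Q$.

2. Along the observed trajectory, compute $\omega_h=\min\{w_h(z_h),\eta w_h(z_h)^2\}$ and
$$\Gamma_h=\sum_{j>h}\omega_j,\qquad Y_h=r_h+\sum_{j>h}\Big(r_j-\frac1\eta\log\frac{\pi_j(a_j|s_j)}{\pi_{{\rm ref},j}(a_j|s_j)}\Big).$$

3. Say that step $h$ has *scale* $\sigma\in\mathcal G$ if $2\sigma<w_h(z_h)\le4\sigma$. In that case, using gate $(h,\sigma)$ and a fresh coin, keep the step with probability
$$\frac{W_0}{W_0+\sum_{f,f'}W_{f,f'}|f-f'|(z_h)}.$$
   - If it is kept, add $(z_h,Y_h,\Gamma_h)$ to $\mathcal D_{h,\sigma}$ and multiply each $W_{f,f'}$ by $1+|f-f'|(z_h)(\Gamma_h-\tau_\sigma)/(2H)$.
   - If it is discarded, multiply $W_0$ by $1+(\tau_\sigma-\Gamma_h)/(2H)$.

4. Remove $f$ from $\mathcal C_h$ if, for some $\sigma$ and some $f'\in\mathcal F_h$,
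$$\sum_{(z,Y,\Gamma)\in\mathcal D_{h,\sigma}}\Big[(f(z)-Y)^2-(f'(z)-Y)^2-2|f-f'|(z)\,\Gamma\Big]>\beta.$$

If some $\mathcal C_h$ becomes empty, play $\pi_{\rm ref}$ from then on.

**Theorem 5.1.** Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 satisfies both

$$\mathrm{Regret}(T)\le\eta\,(Cd)^{(H+1)/2}L\log(2d)+C\eta H^3dL\log(2T)$$

and

$$\mathrm{Regret}(T)\le(Cd)^{H/2}\sqrt{LT}.$$

**Remark 5.2.** Up to logarithmic factors, the second term of the first bound is what Zhao et al. (2025) obtain with completeness. For fixed $d$, the first term depends on $T$ only through the $\log\log T$ in $L$. Theorem 4.1 matches this term, and also the $\sqrt T$ bound, up to logarithmic factors and the constant in the base.

Theorem 4.1 reaches $d^{(H+1)/2}$ only when $\eta\gtrsim H\log d$. The following bound shows that such a condition is necessary.

**Proposition 5.3.** Under Assumption 3.1, some learner has $\mathbb E\,\mathrm{Regret}(T)\le32\eta e^\eta H^2\log N$ for all $T$.

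### 5.2 Proof Outline of Theorem 5.1

**Review of the Standard Approach.** By Lemma 3.3, the bias of $Y_h$ is at most the conditional mean of $\Gamma_h$. One could treat this bias as adversarial corruption. Corruption-robust bounds multiply the total corruption by $d$ (Ye et al., 2023), which suggests a factor $d^H$ overall.

**Our Analysis.** The full proof is in Appendix B.

*Part I: Selecting samples.* A sample at scale $\sigma$ is useful if its bias is below about $\sigma/\sqrt d$. Otherwise its cost can be charged to later steps at rate $O(\sqrt d)$. The bias is unknown, however, and selecting on the realized $\Gamma_h$ would bias the kept returns. The gate decides without looking beyond $z_h$. It ensures that kept samples have small bias on average against every weight $|f-f'|$, while discarded samples have large bias on average.

*Part II: Counting steps.* The eluder dimension then bounds the number of kept samples at scale $\sigma$ by $O(\beta d/\sigma^2)$.

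*Part III: Why the price is additive.* Below a scale of order $1/(\eta H\sqrt d)$, costs are quadratic and the charging rate drops below $1/(2H)$. These small steps also create too little bias to affect larger scales. Only $O(\log(2Hd))$ scales contribute materially to the amplified term.

## 6. Conclusion

Logarithmic regret in KL-regularized RL does not require Bellman completeness. Removing the assumption adds a term of order $\eta\,\Theta(d)^{(H+1)/2}\log N$, which no learner can avoid in the range of Theorem 4.1. We have not determined the constant in the base or the best power of $H$ multiplying $\log T$. Our hard class is nonlinear, and Algorithm 1 enumerates pairs of functions, so the exact linear rate and computational efficiency also remain open.

## Appendix A. Proofs for the Lower Bound

### A.1 Parameters

At $T=\lceil\eta^2d^{H+2}\rceil$, the third term in Theorem 4.1 is the smallest, because $\log N\le d$. Regret is nondecreasing in $T$, so we may assume that $T$ is at most this value. Then $\Lambda=\log(2HT)$.

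Choose a prime $K\in[(2HT)^2,2(2HT)^2]$. Put $k=\lfloor\log N/\log K\rfloor$ and $\Delta_\eta=2\eta^{-1}\log K$. For large $C$, the hypotheses give

$$8\le\log K\le3\Lambda,\quad k\log K\ge\tfrac12\log N,\quad T\ge2k,\quad\gamma\le1,\quad\Delta_\eta\le\tfrac1{16}.$$

Define

$$A=\frac{k\log K}{64\gamma^{H+1}},\qquad\rho=\min\Big\{\frac T{16},\ \sqrt{AT\gamma^{1-H}},\ \frac A{\Delta_\eta}\Big\}.$$

The quantity $\rho$ is at least a constant times the minimum in the theorem, so it suffices to prove a regret bound of $\rho/20$. Set

$$\Delta_1=\max\{\rho/T,\Delta_\eta\},\qquad\Delta_H=\max\{\gamma^{H-1}\Delta_1,\Delta_\eta\},\qquad T_0=\lceil\rho/\Delta_1\rceil.$$

If $H=1$, let $p=1$. Otherwise let $p=\gamma(\Delta_1/\Delta_H)^{1/(H-1)}\in[\gamma,1]$ and $\Delta_h=\Delta_1(\gamma/p)^{h-1}$. Then (1) holds and $\Delta_\eta\le\Delta_h\le1/16$.

Since $A\ge k/8$, we have $\rho/\Delta_1\ge\min\{T,16\rho\}\ge2k$. Hence

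$$2k\le T_0\le T,\qquad\rho\le T_0\Delta_1\le2\rho.$$

The last two terms in the definition of $\rho$ give $\rho\Delta_H\le A$. Therefore

$$T_0\,p^{H-1}\gamma^2\Delta_H^2=T_0\gamma^{H+1}\Delta_1\Delta_H\le\frac{k\log K}{32}.\tag{2}$$

All values $f_h^i$ lie in $[0,3/16]$, so the reward means lie in $[-3/16,3/16]$ and the MDPs are well defined.

### A.2 The Eluder Dimension

**Lemma A.1.** The bits $\xi$ can be chosen so that $\dim_E(\mathcal F_h,\epsilon)\le d$ for all $h$ and all $\epsilon>0$.

*Proof.* Draw the bits independently and uniformly. For $z=(s,a)$ at step $h$ with $s\neq\perp$, let $\zeta_{i,z}=\xi_{i,s}$ if $a$ is special for $i$, and $\zeta_{i,z}=\xi_{i,sa}$ otherwise. Each state has exactly one special action for each $i$, so the bits $\zeta_{i,z}$ of a given step are independent and uniform. Moreover,

$$|f_h^i-f_h^{i'}|(z)\in\{0\}\cup[\gamma\Delta_h,3\Delta_h],\tag{3}$$

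and this difference is nonzero whenever $\zeta_{i,z}\ne\zeta_{i',z}$.

*A property of the bits.* Let $m=\lfloor d/2\rfloor$ and $q=\lceil m/(10\log d)\rceil$. Fix a step, $m$ distinct points at that step, and a forest with $q$ edges on the set of hypotheses. The $mq$ indicators $\mathbf 1\{\zeta_{i,z}\ne\zeta_{i',z}\}$, indexed by edges $\{i,i'\}$ and points $z$, are independent fair bits. Their sum is at most $mq/4$ with probability at most $e^{-mq/8}$.

There are at most $HK^{(H+1)m}N^{2q}$ such choices. For large $C$, we have $(H+2)\log K\le q/16$ and $\log N\le m/64$, so this number is less than $e^{mq/8}$. We can therefore fix bits with the following property.

> (P) For every step, every $m$ distinct points and every forest with $q$ edges, some edge disagrees in $\zeta$ at more than $m/4$ of the points.

*A long sequence contradicts (P).* Suppose Definition 3.2 is met by points $z_1,\dots,z_{2m}$ and differences $g_t=f_h^{i_t}-f_h^{i_t'}$ at scale $\epsilon'$. The points are distinct, and none involves $\perp$. By (3), $\epsilon'<3\Delta_h$, and we may raise $\epsilon'$ so that $\epsilon'\ge\gamma\Delta_h/2$. Each pair with $t>m$ then disagrees in $\zeta$ at no more than $9/\gamma^2\le m/4$ of the first $m$ points. It remains to find a forest with $q$ edges among these pairs.

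Suppose the pairs with $t>m$ involve $v$ hypotheses. Let $\phi_t\in\mathbb R^v$ list their values at $z_t$, so that $\|\phi_t\|^2\le9\Delta_h^2v$. Let $\theta_t=e_{i_t}-e_{i_t'}$ and

$$\Sigma_t=\frac{\epsilon'^2}{2}I+\sum_{m<u<t}\phi_u\phi_u^\top.$$

Then $\theta_t^\top\Sigma_t\theta_t\le2\epsilon'^2$ and $|\theta_t^\top\phi_t|>\epsilon'$. Cauchy–Schwarz gives $\phi_t^\top\Sigma_t^{-1}\phi_t>1/2$, so each update multiplies the determinant by more than $3/2$. Bounding the final determinant by its trace,

$$(3/2)^m\le\big(1+18m\Delta_h^2/\epsilon'^2\big)^v\le(1+72m/\gamma^2)^v\le d^{2v}.$$

Thus $v\ge m/(5\log d)$. A graph on $v$ vertices with no isolated vertex contains a forest with at least $v/2$ edges, and hence one with $q$ edges. This contradicts (P). ∎

### A.3 Proof of Theorem 4.1

We use the following consequence of data processing. For probability measures $P,P'$ and an event $E$,

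$$\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2.\tag{4}$$

**The null model.** The special action exceeds every other action by at least $\Delta_h\ge\Delta_\eta$. Hence, for $s\ne\perp$,

$$V_h^{f^i}(s)=(2+\xi_{i,s})\Delta_h-\eta^{-1}\log K+\kappa_{i,s},\qquad0\le\kappa_{i,s}\le\eta^{-1}Ke^{-\eta\Delta_h}\le1/K.$$

Let $M_0$ have the same transitions and $\pm1$ rewards. Their mean is $R_h^0=-p(2\Delta_{h+1}-\eta^{-1}\log K)$ when $h<H$ and $s\ne\perp$, and zero otherwise. By (1), for $h<H$ and $s\ne\perp$,

$$R_h^i(s,a)-R_h^0=f_h^i(s,a)-\gamma\Delta_h\xi_{i,sa}-p\,\kappa_{i,sa}.$$

Call a step a *hit* if $s\ne\perp$ and the special action is played. The reward means in $M_i$ and $M_0$ agree at $\perp$. Elsewhere they differ by at most

- $3/16$ at a hit,
- $1/K$ at any other step with $h<H$,
- $\gamma\Delta_H$ at any other step with $h=H$.

The divergence between $\pm1$ variables with means $\mu$ and $\mu_0\in[-1/8,0]$ is at most $(\mu-\mu_0)^2/(1-\mu_0^2)\le2(\mu-\mu_0)^2$.

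**Hits are rare.** Draw $i$ uniformly, and stop at the $k$-th hit or after $T_0$ episodes, whichever comes first. Let $P$ be the joint law of $i$ and the stopped history in $M_i$. Let $P'$ be the same law when the data come from $M_0$, with hits still defined by $i$.

Under any policy, step $H$ is reached outside $\perp$ with probability $p^{H-1}$. The chain rule and (2) give

$$\mathrm{KL}(P\|P')\le\frac k{14}+\frac{2HT_0}{K^2}+\frac{k\log K}{16}.$$

Let $E$ be the event that $k$ hits occur and that their evaluation points $x+h$ are distinct. In $M_0$ the history is independent of $i$, and the values of $i$ at $k$ distinct points are independent and uniform. A union bound over sets of $k$ steps gives

$$P'(E)\le(HT/K)^k\le K^{-k/2}.$$

By (4) and $\log K\ge8$, it follows that $P(E)\le1/2$.

Two different steps share an evaluation point with probability at most $1/K$. So all evaluation points in the first $T_0$ episodes are distinct, except with probability $(HT)^2/(2K)\le1/8$. Consequently, fewer than $k$ hits occur with probability at least $3/8$. The expected number of these episodes whose first action is not special is at least

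$$\tfrac38(T_0-k)\ge\tfrac3{16}T_0.$$

**Regret.** At the first step, $\pi^*$ gives the non-special actions total probability at most $Ke^{-\eta\Delta_1}\le e^{-\eta\Delta_1/2}$. Suppose that $\pi$ plays one of them with probability $\alpha$. Lemma 3.3(a) and (4) give

$$J(\pi^*)-J(\pi)\ge\frac{\alpha\Delta_1}2-\frac{\log2}\eta.$$

Summing over the first $T_0$ episodes and averaging over $i$,

$$\mathbb E\,\mathrm{Regret}(T)\ge T_0\Delta_1\Big(\frac3{32}-\frac{\log2}{2\log K}\Big)\ge\frac\rho{20}.$$

Some $M_i$ attains at least this average. ∎

## Appendix B. Proofs for the Upper Bounds

We use Ville's inequality: a nonnegative supermartingale started at $a$ ever exceeds $b$ with probability at most $a/b$. In Sections B.1 and B.2, fix $(h,\sigma)$ and write $\tau=\tau_\sigma$. The symbols $\sum_{\rm kept}$ and $\sum_{\rm disc}$ denote sums over the steps kept and discarded by this gate up to any given time.

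### B.1 The Gate and the Confidence Sets

**Lemma B.1.** With probability at least $1-2N^2e^{-L}$, at all times and for all $f,f'\in\mathcal F_h$,

$$\sum_{\rm kept}|f-f'|(z)\,\Gamma\le3\tau\sum_{\rm kept}|f-f'|(z)+4HL,\qquad\sum_{\rm disc}\tau\le3\sum_{\rm disc}\Gamma+4HL.$$

*Proof.* Condition on the past and on the whole current trajectory. Let $S=\sum W_{f,f'}|f-f'|(z)$, and let $\alpha=W_0/(W_0+S)$ be the probability of keeping the step. The expected change in the total weight is

$$\frac{\Gamma-\tau}{2H}\big(\alpha S-(1-\alpha)W_0\big)=0.$$

The total weight is therefore a nonnegative martingale, started at no more than $2$. With the stated probability it never exceeds $e^L/N^2$. On that event, the product of the multipliers applied to any one weight is at most $e^L$.

Every multiplier is $1+y$ with $|y|\le1/2$, so $\log(1+y)\ge y-|y|/2$. For $W_{f,f'}$ the right side is at least $|f-f'|(z)(\Gamma-3\tau)/(4H)$. For $W_0$ it is at least $(\tau-3\Gamma)/(4H)$. Summing proves both claims. ∎

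**Lemma B.2.** With probability at least $1-HN|\mathcal G|e^{-L}$, no $Q_h^*$ is ever removed, and for all $(h,\sigma)$ every current $f\in\mathcal C_h$ satisfies

$$\sum_{\rm kept}g^2\le4\beta+8\sum_{\rm kept}|g|\,\Gamma,\qquad\text{where }g=(f-Q_h^*)(z).$$

*Proof.* Fix $f\in\mathcal F_h$. Consider an episode that starts with $Q_j^*\in\mathcal C_j$ for all $j$. Condition on the past, on the trajectory up to $z=z_h$, and on the coin of step $h$. The coin does not affect the law of the remaining trajectory. Since $0\le\bar Q_j-Q_j^*\le w_j$, Lemma 3.3 gives

$$0\le\mathbb E[Q_h^*(z)-Y]\le\m\mathbb E[\Gamma].$$

Thus $X=-2g\,(Q_h^*(z)-Y)-2|g|\Gamma$ has nonpositive conditional mean. As $|Y|\le2H$ and $0\le\Gamma\le H$, it lies in an interval of length $10H|g|$. With $\theta=1/(25H^2)$, Hoeffding's lemma gives $\mathbb Ee^{\theta X}\le e^{\theta g^2/2}$.

Apply Ville's inequality to the resulting supermartingale, stopped at the end of the first episode in which some $Q_j^*$ is removed. After a union bound over $(f,h,\sigma)$, up to and including that episode,

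$$\sum_{\rm kept}X\le\frac12\sum_{\rm kept}g^2+\beta.\tag{5}$$

The statistic that tests $Q_h^*$ against $f$ equals $\sum_{\rm kept}(X-g^2)\le\beta$. Hence no $Q_h^*$ is removed, and (5) holds at all times.

The statistic that tests $f$ against $Q_h^*$ equals $\sum_{\rm kept}(g^2-X-4|g|\Gamma)$. For a surviving $f$ it is at most $\beta$. Combining this with (5) proves the claim. ∎

### B.2 Counting the Steps at One Scale

**Lemma B.3.** Let $I_{h,\sigma}$ be the set of episodes in which step $h$ has scale $\sigma$. On the events of Lemmas B.1 and B.2,

$$|I_{h,\sigma}|\le\frac{20\beta d}{\sigma^2}+\frac{144\sqrt d}{\sigma}\sum_{t\in I_{h,\sigma}}\Gamma_{t,h}.\tag{6}$$

*Proof.* Let $n$ be the final number of kept steps. At any time, the two lemmas show that every surviving $f$ satisfies

$$\sum_{\rm kept}g^2\le6\beta+24\tau\sum_{\rm kept}|g|\le6\beta+\frac12\sum_{\rm kept}g^2+288\tau^2n.$$

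Hence $\sum_{\rm kept}g^2\le12\beta+n\sigma^2/(4d)$.

At each kept point the width exceeds $2\sigma$. Some $f$ surviving at the start of that episode therefore differs from $Q_h^*$ there by more than $\sigma$. Lemma C.1 gives $n\le d+12\beta d/\sigma^2+n/4$, and so $n\le17\beta d/\sigma^2$.

By Lemma B.1, the number of discarded steps is at most $(3\sum_{\rm disc}\Gamma+4HL)/\tau$. Since $\sigma\le1/4$, we have $4HL/\tau\le2\beta d/\sigma^2$. Adding the two counts proves (6). ∎

### B.3 Proof of Theorem 5.1

Let $Z_t=\sum_h\omega_{t,h}\in[0,H]$, and let $\mathbb E_t$ denote expectation given the episodes before $t$. Then $\mathbb E_te^{-Z_t/H}\le e^{-\mathbb E_tZ_t/(2H)}$. So, except with probability $e^{-L}$,

$$\sum_t\mathbb E_tZ_t\le2\sum_tZ_t+2HL.$$

By the choice of $L$, this event and those of Lemmas B.1 and B.2 hold together with probability at least $1-\delta$. On their intersection, Lemma 3.3 gives

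$$\mathrm{Regret}(T)\le2\sum_{t,h}\omega_{t,h}+2HL.\tag{7}$$

A step of scale $\sigma$ has $\omega\le\min\{4\sigma,16\eta\sigma^2\}$. A step with no scale has $\omega\le1/T$.

Let $\sigma_0=1/(5000\eta H\sqrt d)$, and call a step *small* if it has a scale $\sigma\le\sigma_0$. Let $S_h$ be the sum of $\omega_{t,h}$ over small steps and $B_h$ the sum over all other steps. Split $\Gamma=\Gamma^S+\Gamma^B$ in the same way.

**Scales above $\sigma_0$.** We always have $\Gamma^S\le16H\eta\sigma_0^2$. For $\sigma>\sigma_0$, this part contributes at most $(2304/5000)|I_{h,\sigma}|\le|I_{h,\sigma}|/2$ to the right side of (6). Therefore

$$|I_{h,\sigma}|\le\frac{40\beta d}{\sigma^2}+\frac{288\sqrt d}\sigma\sum_{t\in I_{h,\sigma}}\Gamma^B_{t,h}.$$

Multiply by $\min\{4\sigma,16\eta\sigma^2\}$ and sum over $\sigma>\sigma_0$. The sets $I_{h,\sigma}$ are disjoint, and $\sum_{\sigma>\sigma_0}\min\{4/\sigma,16\eta\}=O(\eta\log(2Hd))$. Steps with no scale add at most $1$. We obtain

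$$B_h\le C\eta\beta d\log(2Hd)+1152\sqrt d\sum_{j>h}B_j.$$

Backward induction now gives

$$\sum_hB_h\le2C\eta\beta d\log(2Hd)\,(1153\sqrt d)^{H-1}.\tag{8}$$

**Scales at most $\sigma_0$.** Multiply (6) by $16\eta\sigma^2$ and use $2304\eta\sigma\sqrt d\le1/(2H)$. Summing over these scales,

$$S_h\le320\eta\beta d|\mathcal G|+\frac1{2H}\sum_j(S_j+B_j).$$

Hence $\sum_hS_h\le640\eta H\beta d|\mathcal G|+\sum_hB_h$. Together with (7) and (8), this proves the first bound, after absorbing the polynomial factors of $H$ in (8) into $C^{(H+1)/2}$.

**The bound without $\eta$.** Let $\sigma_1=\sqrt{\beta d/T}$ and $U_h=\sum_t\omega_{t,h}$. Scales at most $\sigma_1$ contribute at most $4\sigma_1T$ to $U_h$. For larger scales, multiply (6) by $4\sigma$ and sum. This gives

$$U_h\le C\sqrt{\beta dT}+576\sqrt d\sum_{j>h}U_j.$$

The same induction and (7) prove the second bound when $L\le T$. When $L>T$, it follows from $\mathrm{Regret}(T)\le\sum_t\mathbb E_tZ_t\le HT$. ∎

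### B.4 Proof of Proposition 5.3

Maintain distributions $\nu_h$ on $\mathcal F_h$, initially uniform. In each episode, play the Gibbs policy $\pi$ of

$$\hat Q_h=\eta^{-1}\log\mathbb E_{f\sim\nu_h}e^{\eta f}.$$

Let $\lambda=1/(16\eta e^\eta H)$, and define

$$D_h=r_h+V_{h+1}^{\hat Q}(s_{h+1})-\hat Q_h(z_h),\qquad u_h(f)=e^{\eta(f-\hat Q_h)(z_h)}-1.$$

Multiply $\nu_h(f)$ by $1+\lambda u_h(f)D_h$. We have $|D_h|\le2$, $|\lambda u_hD_h|\le1/2$ and $\mathbb E_{f\sim\nu_h}u_h(f)=0$, so $\nu_h$ remains a distribution.

Write $u_h=u_h(Q_h^*)$. The weight of $Q_h^*$ grows by a factor of at most $N$. Using $\log(1+y)\ge y-y^2$,

$$\sum_t\mathbb E[u_hD_h]\le b+4\lambda\sum_t\mathbb E[u_h^2],\qquad b=\frac{\log N}\lambda.\tag{9}$$

Let $g_h=Q_h^*-\hat Q_h$, $v_h=V_h^*-V_h^{\hat Q}$ and $\psi(y)=(e^{\eta y}-1-\eta y)/\eta\ge0$. We use three facts.

1. We have $u_h=\psi'(g_h)$ and $\mathbb E[D_h\mid z_h]=g_h-\mathbb E[v_{h+1}\mid z_h]$. Convexity of $\psi$ gives $\mathbb E[u_hD_h]\ge\mathbb E\psi(g_h)-\mathbb E\psi(v_{h+1})$.
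2. Since $\mathbb E_{a\sim\pi_h}e^{\eta g_h}=e^{\eta v_h}$, we have $\mathbb E\psi(g_h)=\mathbb E\psi(v_h)+\eta^{-1}\mathbb E\,\mathrm{KL}_h$.
3. Comparing derivatives on each side of zero shows that $\psi'(y)^2\le2\eta e^\eta\psi(y)$ for $y\le1$.

Put $a_h=\sum_t\mathbb E\psi(g_h)$ and $G_h=\eta^{-1}\sum_t\mathbb E\,\mathrm{KL}_h\le a_h$, both zero at $h=H+1$. Then (9) implies

$$a_h-a_{h+1}+G_{h+1}\le b+\frac{a_h}{2H}.$$

Since $(1-\frac1{2H})^H\ge\frac12$, backward induction gives $a_h\le2Hb$. Summing the displayed inequality over $h$ yields

$$\mathbb E\,\mathrm{Regret}(T)=\sum_hG_h\le a_1+\sum_{h\ge2}G_h\le2Hb=32\eta e^\eta H^2\log N.\qquad∎$$

## Appendix C. Auxiliary Lemmas

*Proof of Lemma 3.3.* Since $\eta^{-1}\log(\pi_h^*/\pi_{{\rm ref},h})=Q_h^*-V_h^*$,

$$V_h^*(s)-\mathbb E_{a\sim\pi_h}\Big[Q_h^*(s,a)-\frac1\eta\log\frac{\pi_h(a|s)}{\pi_{{\rm ref},h}(a|s)}\Big]=\frac{\mathrm{KL}_h(s)}\eta.$$

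Backward induction gives (a). For (b), the inequality $\log y\le y-1$ gives

$$\mathrm{KL}_h(s)=\eta\,\mathbb E_{\pi_h}g_h+\log\mathbb E_{\pi_h}e^{-\eta g_h}\le\mathbb E_{\pi_h}\big[\eta g_h+e^{-\eta g_h}-1\big].$$

Finally, $y+e^{-y}-1\le\min\{y,y^2\}$ for $y\ge0$. ∎

**Lemma C.1 (Russo and Van Roy, 2013).** Suppose $\dim_E(\mathcal F_h,\sigma)\le d$. Let $g_1,\dots,g_n\in\mathcal F_h-\mathcal F_h$ satisfy $|g_t(z_t)|>\sigma$ and $\sum_{u<t}g_t(z_u)^2\le B$ for all $t$. Then $n\le d(1+B/\sigma^2)$.

*Proof.* Start with a sequence of empty lists. Append $z_t$ to the first list on which the sum of $g_t^2$ is at most $\sigma^2$. At most $B/\sigma^2$ lists are skipped, so at most $1+B/\sigma^2$ lists are used. Each list satisfies Definition 3.2 and hence has at most $d$ elements. ∎
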